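# A short proof of the correlation gap bound for the ℓ-fold union of a matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The correlation gap of a set function compares its expected value under independent sampling with its largest expected value under any distribution with the same marginals. Chekuri, Song and Zhang [CSZ24] proved that, for every finite matroid $\mathcal M$ and integer $\ell\ge1$, the rank function of the ℓ-fold union $\mathcal M^\ell$ has correlation gap at least $1-\frac{\ell^\ell e^{-\ell}}{\ell!}$. Their proof reduces the problem to a cardinality constraint in several steps.

We give a direct proof. Submodularity yields one inequality between the rank functions of $\mathcal M^k$ and $\mathcal M^{k-1}$, and integrating it for $k=1,\dots,\ell$ gives the exact constant. The argument handles non-negative weights and all points of the unit cube at once. It needs neither a sampling inequality nor a comparison with the Poisson distribution.

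## 1 Introduction

This note is about the rank of a random subset in a union of copies of a matroid. We first fix notation; see [Sch03] for background. A matroid $\mathcal M=(N,\mathcal I)$ consists of a finite set $N$ and a non-empty family $\mathcal I$ of *independent* subsets. The family is closed under taking subsets, and any independent set can be extended by some element of any larger one. The rank $r_{\mathcal M}(S)$ is the maximum size of an independent subset of $S$. Given weights $\mathbf y\in\mathbb R_+^N$, write $y(I)=\sum_{i\in I}y_i$. The *weighted rank* of $S$ is the maximum of $y(I)$ over independent $I\subseteq S$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$, whether or not $i\in S$.

**Correlation gap:** For $\mathbf x\in[0,1]^N$, let $R(\mathbf x)$ be the random set that includes each $i$ with probability $x_i$, independently of the others. The following notion is due to Agrawal, Ding, Saberi and Ye [ADSY10].

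**Definition 1.** *For $f:2^N\to\mathbb R_+$, let $f^+(\mathbf x)$ be the maximum of $\mathbf E[f(A)]$ over all random sets $A\subseteq N$ with $\Pr[i\in A]=x_i$ for every $i$. The* correlation gap *of $f$ is*

$$\kappa(f)=\inf_{\mathbf x\in[0,1]^N}\frac{\mathbf E[f(R(\mathbf x))]}{f^+(\mathbf x)},$$

*where $0/0$ is read as $1$.*

Every non-negative monotone submodular function has $\kappa(f)\ge1-1/e$ [CCPV07, Von07, ADSY10]. For the rank function of a uniform matroid of rank $\ell$, Yan [Yan11] obtained the better bound $1-\ell^\ell e^{-\ell}/\ell!$; see also [BFGG22, KS23]. Husić, Koh, Loho and Végh [HKLV23] gave bounds in terms of rank and girth.

**ℓ-fold union of a matroid:** A uniform matroid of rank $\ell$ arises from one of rank 1 by the following operation.

**Definition 2.** *For an integer $k\ge0$, the $k$-fold union $\mathcal M^k$ has ground set $N$, and its independent sets are the unions of $k$ members of $\mathcal I$. In $\mathcal M^0$ only the empty set is independent.*

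Chekuri, Song and Zhang extended the bound for uniform matroids to all such unions.

**Main result:** We give a new proof of their theorem.

**Theorem 1.1 ([CSZ24]).** *Every matroid $\mathcal M$ and integer $\ell\ge1$ satisfy*

$$\kappa(r_{\mathcal M^\ell})\ge1-\frac{\ell^\ell e^{-\ell}}{\ell!}.$$

As noted in [CSZ24], the bound also holds for weighted rank functions. We prove it in that form (Theorem 3.1).

**Motivation and earlier work:** The theorem yields a contention resolution scheme for $\mathcal M^\ell$ whose loss vanishes as $\ell$ grows (Corollary 3.1). These matroids have since been studied for prophet inequalities and online contention resolution [AGP+25], the secretary problem [GHKQ25], and dynamic contention resolution [FKLS26].

The only earlier proof of Theorem 1.1 that we know is the original one. It has five steps.

1. Restrict $\mathbf x$ to the matroid polytope of $\mathcal M^\ell$.
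2. Decompose $\mathbf x$ into independent sets of $\mathcal M$, and make them disjoint using a lemma on splitting elements.
3. Pass from sampling elements to sampling whole sets, by an inequality of Vondrák [Von07].
4. Remove the sizes of these sets with a Chebyshev-type inequality.
5. Compare a sum of Bernoulli variables with a Poisson variable in the convex order.

We replace these steps by one deterministic lemma and an integration.

Our starting point is the proof of the $1-1/e$ bound by Chekuri, Vondrák and Zenklusen [CVZ14, Section 4], a relative of the Poisson clock argument in [CCPV07, Von07]. It differentiates the expectation along the segment from $\mathbf 0$ to $\mathbf x$ and obtains an inequality of the form $\phi'\ge\mu-\phi$. We follow all of $\mathcal M^0,\dots,\mathcal M^\ell$ along this segment and obtain

$$\phi_k'\ge\mu+\phi_{k-1}-\phi_k.$$

The extra term $\phi_{k-1}$ is the new ingredient. It appears because a fresh independent set occupies only one of the $k$ copies of $\mathcal M$, which leaves $k-1$ copies for the elements already sampled. Two devices are shared with [CSZ24]: partitioning a set into $\ell$ independent sets, and adding parallel elements. The latter is also used in [AGP+25]. Here the parallel elements are never sampled, so no lemma about their effect on expectations is needed.

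## 2 Preliminaries

We use three textbook facts about matroids (see [Sch03]).

- **Union.** Each $\mathcal M^k$ is a matroid. This is already implicit in the statement of Theorem 1.1. We do not need the formula for its rank.
- **Parallel copies.** Adding a parallel copy $i'$ of an element $i$ gives a matroid. The rank of a set in it is the rank in $\mathcal M$ after replacing $i'$ by $i$.
- **Submodularity.** A weighted rank function $f$ is monotone and submodular. The latter means that $f(T+i)-f(T)\le f(S+i)-f(S)$ whenever $S\subseteq T$ and $i\notin T$. Both properties are inherited from the rank function $r$, since the greedy algorithm gives $f(S)=\int_0^\infty r(\{i\in S:y_i>\theta\})\,d\theta$.

For any set function $f$, put $\partial_if(S)=f(S+i)-f(S-i)$. Conditioning on whether $i$ is sampled gives

$$\mathbf E[f(R(\mathbf z))]=z_i\,\mathbf E[f(R(\mathbf z)+i)]+(1-z_i)\,\mathbf E[f(R(\mathbf z)-i)].$$

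Neither expectation on the right depends on $z_i$. Hence the polynomial $\mathbf E[f(R(\mathbf z))]$ has the familiar partial derivatives

$$\frac{\partial}{\partial z_i}\mathbf E[f(R(\mathbf z))]=\mathbf E[\partial_if(R(\mathbf z))].\tag{1}$$

## 3 Proof of the Correlation Gap

Fix a matroid $\mathcal M=(N,\mathcal I)$ and weights $\mathbf y\in\mathbb R_+^N$. Let $f_k$ be the weighted rank function of $\mathcal M^k$, so that $f_0=0$.

**Lemma 3.1.** *For all $k\ge1$, $S\subseteq N$ and $I\in\mathcal I$,*

$$\sum_{i\in I}\partial_if_k(S)\ \ge\ y(I)+f_{k-1}(S)-f_k(S).$$

*Proof.* Add to $\mathcal M$ a parallel copy $i'$ of each $i\in I$, with weight $y_i$. Define $f_k$ in the same way for the enlarged matroid; its values on subsets of $N$ do not change.

The set $I'$ of copies is independent and disjoint from $S$. Taking it together with the best union of $k-1$ independent subsets of $S$ gives the first inequality below. The other two follow from submodularity.

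$$\begin{aligned}
y(I)+f_{k-1}(S)-f_k(S)&\le f_k(S\cup I')-f_k(S)\\
&\le\sum_{i\in I}\big(f_k(S+i')-f_k(S)\big)\\
&\le\sum_{i\in I}\big(f_k(S-i+i')-f_k(S-i)\big).
\end{aligned}$$

Finally, $f_k(S-i+i')=f_k(S+i)$, because exchanging $i$ and $i'$ preserves independence and weights. ∎

We now average the lemma and integrate. Theorem 1.1 is the unit-weight case of the result.

**Theorem 3.1.** *For every integer $\ell\ge1$ and every $\mathbf x\in[0,1]^N$,*

$$\mathbf E[f_\ell(R(\mathbf x))]\ \ge\ \left(1-\frac{\ell^\ell e^{-\ell}}{\ell!}\right)f_\ell^+(\mathbf x).$$

*Proof.* Any set $A\subseteq N$ contains $\ell$ disjoint members of $\mathcal I$, possibly empty, of total weight $f_\ell(A)$. Sum Lemma 3.1 over these sets. The remaining elements of $A$ have $\partial_if_k(S)\ge0$, so for all $k\ge1$ and $S\subseteq N$,

$$\sum_{i\in A}\partial_if_k(S)\ \ge\ f_\ell(A)+\ell\big(f_{k-1}(S)-f_k(S)\big).$$

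Keep $S$ fixed, average over a random set $A$ that attains $f_\ell^+(\mathbf x)$, and divide by $\ell$. With $\mu=f_\ell^+(\mathbf x)/\ell$, this gives

$$\sum_{i\in N}\frac{x_i}{\ell}\,\partial_if_k(S)\ \ge\ \mu+f_{k-1}(S)-f_k(S).\tag{2}$$

For $0\le t\le\ell$, let $\phi_k(t)=\mathbf E[f_k(R(t\mathbf x/\ell))]$. Take the expectation of (2) with $S=R(t\mathbf x/\ell)$. By (1) and the chain rule, the left side becomes $\phi_k'(t)$. Thus

$$\phi_k'(t)\ \ge\ \mu+\phi_{k-1}(t)-\phi_k(t).\tag{3}$$

Set $h_k(t)=e^t\big(k\mu-\phi_k(t)\big)$. Then $h_0=0$ and $h_k(0)=k\mu$, and (3) says precisely that $h_k'\le h_{k-1}$. Hence $h_k(t)\le k\mu+\int_0^th_{k-1}(s)\,ds$, and induction on $k$ gives

$$h_k(t)\ \le\ \mu\sum_{j=0}^{k}(k-j)\frac{t^j}{j!}.\tag{4}$$

At $k=t=\ell$ the sum telescopes:

$$e^\ell\Big(f_\ell^+(\mathbf x)-\mathbf E[f_\ell(R(\mathbf x))]\Big)=h_\ell(\ell)\le\mu\left(\sum_{j=0}^{\ell}\frac{\ell^{j+1}}{j!}-\sum_{j=1}^{\ell}\frac{\ell^{j}}{(j-1)!}\right)=\mu\,\frac{\ell^{\ell+1}}{\ell!}=\frac{\ell^\ell}{\ell!}\,f_\ell^+(\mathbf x).$$

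Dividing by $e^\ell$ and rearranging proves the theorem. ∎

The known tight example [Yan11] explains the form of (4). Let $\mathcal M$ be uniform of rank 1 on $n\ge\ell$ elements, with unit weights and $x_i=\ell/n$. Then $\mu=1$, and $\phi_k(t)=\mathbf E[\min(X,k)]$ for a binomial variable $X$ with parameters $n$ and $t/n$. So $h_k(t)=e^t\sum_{j=0}^k(k-j)\Pr[X=j]$, which tends to the right side of (4) as $n\to\infty$.

We finish by recovering the application in [CSZ24]. The *polytope* of a matroid is the convex hull of the indicator vectors of its independent sets. Given $\mathbf x$ in the polytope, a *$c$-balanced contention resolution scheme* selects an independent subset of $R(\mathbf x)$ that contains each $i$ with probability at least $c\,x_i$. By [CVZ14, Section 4], such a scheme exists if the expected weighted rank of $R(\mathbf x)$ is at least $c\sum_ix_iy_i$ for all $\mathbf x$ in the polytope and all $\mathbf y\ge0$.

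A point $\mathbf x$ in the polytope of $\mathcal M^\ell$ is the vector of marginals of a random independent set of $\mathcal M^\ell$, so $f_\ell^+(\mathbf x)\ge\sum_ix_iy_i$. Theorem 3.1 therefore gives the following.

**Corollary 3.1 ([CSZ24]).** *For every integer $\ell\ge1$, the ℓ-fold union of any matroid has a $\big(1-\frac{\ell^\ell e^{-\ell}}{\ell!}\big)$-balanced contention resolution scheme.*

This scheme sees all of $R(\mathbf x)$ before it chooses. A natural question is whether comparing $\mathcal M^k$ with $\mathcal M^{k-1}$ also simplifies the online results of [AGP+25].
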